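# Tight Bounds for Relaxing Symmetric Multilinear Polynomials with Few Core Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of the graph of a symmetric multilinear polynomial over $[\ell,u]^n$ is described by core inequalities, each standing for all of its permuted copies. Xu, Adams and Gupte asked whether linearly or polynomially many always suffice. We show that they do not even give a good approximation. We measure a relaxation by its gap ratio, the largest factor by which its vertical width exceeds that of the hull. For polynomials of degree at most $d$, where $2\le d\le n$, the best ratio that $t\ge 2n^2$ core inequalities can guarantee is $\Theta(1+d/\log t)$. With no restriction on the degree, it is $\Theta(1+n/\log(t/n))$ for every $t\ge 4n$. The lower bounds come from explicit polynomials with integer coefficients of polynomial length. The upper bounds rest on a degree bound for univariate polynomials with many steep rises, each followed by a plateau.

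**Keywords.** Convex hull, permutation invariance, core facets, gap ratio, polynomial inequalities

## 1 Introduction

A symmetric multilinear polynomial (SMP) of degree at most $d$ in $n$ variables has the form
$$m(x)=\sum_{i=0}^d c_i\sum_{\substack{J\subseteq\{1,\dots,n\}\\|J|=i}}\ \prod_{j\in J}x_j .$$
We assume $2\le d\le n$ throughout. Let $X=[\ell,u]^n$ with $\ell<u$, and let $G=\{(x,m(x)):x\in X\}$. Following Xu, Adams and Gupte [XAG21], we call
$$\beta_0+\sum_{j=1}^n\beta_jx_j+\beta'y\ge0$$
a *core inequality* if $\beta'=\pm1$ and $\beta_1\le\dots\le\beta_n$. It is a *core facet* if it defines a facet of $\operatorname{conv}G$. Permuting the coefficients $\beta_1,\dots,\beta_n$ preserves validity, and all permuted copies of $t$ core inequalities can be separated in $O(nt+n\log n)$ time [XAG21, proof of Proposition 2.5].

Both classes analysed in [XAG21] have at most $n+3$ core facets. That paper ends by asking whether a linear or polynomial bound holds for every SMP. A global optimization method needs only a strong relaxation, so we study the broader question of how strong a relaxation $t$ core inequalities can give.

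For a finite family $\mathcal F$ of valid core inequalities, let $\operatorname{gap}_{\mathcal F}(x)$ be the length of the interval of values $y$ allowed at $x\in X$ by all permuted copies of its members. Let $\operatorname{chgap}(x)$ be the corresponding length for $\operatorname{conv}G$. The *gap ratio* of $\mathcal F$ is the least $\rho\ge1$ such that
$$\operatorname{gap}_{\mathcal F}(x)\le\rho\operatorname{chgap}(x)\qquad\text{for all }x\in X,$$
and is $\infty$ if there is no such $\rho$. Define
$$\rho^*(n,d,t)=\sup_m\ \inf_{|\mathcal F|\le t}\ (\text{gap ratio of }\mathcal F),$$
where $m$ ranges over SMPs of degree at most $d$. The family may depend on $m$ arbitrarily, and its members need not be facets.

### 1.1 Our Contributions

We prove that there are absolute constants $c,C>0$ such that, for all $t\ge4n$,
$$c\left(1+\frac d{\log(t/d)}\right)\ \le\ \rho^*(n,d,t)\ \le\ C\left(1+\frac d{\log(t/n)}\right).\tag{1}$$
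The two sides have the same order for every degree when $t\ge2n^2$, and for every $t\ge4n$ when $d=n$.

For unrestricted degree, the best guarantee is therefore $\Theta(n)$ with $sn$ core inequalities, for fixed $s\ge4$. It is $\Theta(n/\log n)$ with $n^s$ of them, for fixed $s>1$. Any fixed ratio requires $2^{\Omega(n)}$. The case of ratio one answers the question of [XAG21] in the negative.

On the positive side, $4n$ core inequalities always give ratio $O(d)$, whatever the dimension. Polynomially many guarantee a bounded ratio exactly when $d=O(\log n)$.

#### 1.1.1 Related Results in Literature

The closest work is [XAG21], from which we take core inequalities and their validity test. Its two classes, supermodular SMPs and monomials over $[-1,1]^n$, were convexified earlier in [TRX13] and [AGX19].

Our lower bounds concern the original variables. With additional variables, $\operatorname{conv}G$ has an exact formulation of quadratic size [XAG21, Proposition 2.1]. Kim, Tawarmalani and Richard [KTR22] construct compact formulations for more general permutation-invariant sets.

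The gap ratio was used by Luedtke, Namazifar and Linderoth [LNL12] to assess McCormick relaxations. Boland et al. [BDKMR17] showed that its worst value for the McCormick relaxation of a bilinear function is $\Theta(\sqrt n)$. We know of no earlier bound on this ratio in terms of the number of core inequalities.

The analogous question for norms has a different answer. Chakrabarty and Swamy [CS19] approximate every monotone symmetric norm, within any fixed factor greater than one, by the maximum of polynomially many ordered norms. Each ordered norm is one orbit of linear functions. Geometric rounding followed by a count of monotone patterns, which we use in Lemma 5.4, is familiar from that setting.

Minimizing the expectation of a convex majorant, as in Lemma 2.1, is also the dual problem of Dworczak and Martini [DM19] in information design. Our degree bound is related to Paturi's theorem [Pat92], which treats a single jump of a polynomial bounded at the integers. We need the contributions of many jumps to add up, although their heights and widths are unrelated.

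### 1.2 Organisation of the Paper

Section 2 reduces the problem to one dimension and recalls facts about polynomials. Section 3 proves the lower bound. Section 4 proves the degree bound, and Section 5 uses it to construct relaxations and establish (1). Section 6 lists open questions.

## 2 Preliminaries

Rescaling the box preserves symmetry, degree, core inequalities and gaps. Adding a symmetric affine function to $m$ also preserves core inequalities and gaps. We therefore take $X=[0,1]^n$ and allow constant and linear terms. At a vertex with $k$ ones, $m$ has the value
$$f(k)=\sum_{i=0}^dc_i\binom ki .$$
Every univariate polynomial $f$ of degree at most $d$ arises in this way.

Convex and concave sequences on $\{0,\dots,n\}$ are extended to $[0,n]$ by linear interpolation. Logarithms have base two, and $s_+=\max\{s,0\}$.

### 2.1 Core Inequalities as Sequences

For $x\in X$, let $x_{(1)}\ge\dots\ge x_{(n)}$ be its sorted coordinates. Let $K$ be the random variable on $\{0,\dots,n\}$ with $\Pr(K\ge j)=x_{(j)}$ for $j=1,\dots,n$. Every distribution on $\{0,\dots,n\}$ comes from some $x$.

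**Lemma 2.1.** *Valid core inequalities with $\beta'=-1$ correspond to convex sequences $h\ge f$, and those with $\beta'=1$ correspond to concave sequences $g\le f$. At $x$, their permuted copies amount to $y\le\mathbb E\,h(K)$ and $y\ge\mathbb E\,g(K)$, respectively. Moreover,*
$$\operatorname{chgap}(x)=\min\{\mathbb E\,(h-g)(K):\ g\le f\le h,\ g\text{ concave},\ h\text{ convex}\}.$$

*Proof.* For $\beta'=-1$, put $h(k)=\beta_0+\sum_{j\le k}\beta_j$. The ordering of the coefficients says that $h$ is convex, and validity is equivalent to $h\ge f$ by [XAG21, Lemma 2.3]. By the rearrangement inequality, the strongest copy at $x$ is
$$y\le\beta_0+\sum_j\beta_jx_{(j)}=\mathbb E\,h(K).$$
The case $\beta'=1$ is the same with signs reversed. The last assertion holds because the polytope $\operatorname{conv}G$ is described by the bounds on $x$ and the copies of finitely many valid core inequalities. ∎

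### 2.2 Polynomials Bounded at the Integers

Suppose that $P$ has degree at most $d$ and $|P|\le1$ on $[-1,1]$. Bernstein's inequality gives $|P'(s)|\le d/\sqrt{1-s^2}$ for $|s|<1$. Chebyshev's inequality gives $|P(s)|\le(2|s|)^d$ for $|s|\ge1$. Both can be found in [BE95].

Estimates like the next one are known in much sharper form [Rak07]. We include a proof using the damping argument of [Pat92].

**Lemma 2.2.** *Let $q$ be a real polynomial of degree at most $d$, and let $x_0\in\mathbb R$. If $|q|\le M$ at all integers in $[x_0-30d,x_0+30d]$, then $|q(x_0)|\le2M$.*

*Proof.* Assume $q\ne0$. Put $P(s)=q(x_0+30ds)$, $Q(s)=P(s)(1-s^2)^{10d}$ and $P_0=\max_{|s|\le1/4}|P(s)|$. For $1/2\le|s|\le1$, Chebyshev's inequality gives
$$|Q(s)|\le8^d(3/4)^{10d}P_0<(15/16)^{10d}P_0\le\max_{|s'|\le1/4}|Q(s')|.$$
Thus $\|Q\|=\max_{[-1,1]}|Q|$ is attained in $(-1/2,1/2)$. Within $1/(60d)$ of a maximizer lies a point $s$ for which $x_0+30ds$ is an integer. Bernstein's inequality gives $|Q'|\le21d\|Q\|/0.8$ on $[-0.6,0.6]$. Hence $\|Q\|\le M+\frac{21}{48}\|Q\|$, and $|q(x_0)|\le\|Q\|\le2M$. ∎

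## 3 Polynomials That Need Many Core Inequalities

Suppose that $f$ has a tall spike at $p$. A convex majorant can start climbing at $p-B$, and then it is large at $p-1$. It can instead start at $p-1$, and then its value at $p+B$ is about $B$ times the height of the spike. We place many spikes at rapidly increasing heights, so that the point $x$ dictates each of these choices separately.

**Theorem 3.1.** *Let $1\le\rho\le d/100$ and $r=\lfloor d/(100\rho)\rfloor$. There is an SMP of degree at most $d$ over $[0,1]^n$, with integer coefficients of $O(d\log d)$ bits, for which every family of gap ratio at most $\rho$ contains at least*
$$\lfloor d/2\rfloor\,2^{r/3}$$
*core inequalities with $\beta'=-1$.*

*Proof.* Set
$$a=\lfloor d/2\rfloor,\qquad B=\lceil24\rho\rceil,\qquad p_i=a+(2i-1)B\ \ (1\le i\le r),\qquad M_i=d^{2i+1}\ \ (0\le i\le r).$$
Since $B\le25\rho$, we have $p_r+B\le d$. Let $f$ be the polynomial of degree at most $d$ whose values for $k=0,\dots,d$ are
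$$f(k)=\begin{cases}M_i-k^2&\text{if }k=p_i,\\-k^2&\text{otherwise.}\end{cases}$$
The coefficients $c_i=\sum_{k\le i}(-1)^{i-k}\binom ikf(k)$ are integers of the stated size.

We use only points on the face $x_{d+1}=\dots=x_n=0$. Over this face, $\operatorname{conv}G$ agrees with the hull for the restricted polynomial. So we may apply Lemma 2.1 on $\{0,\dots,d\}$ to bound $\operatorname{chgap}$.

Let $\mathcal F$ have gap ratio at most $\rho$, and let $\mathcal H$ be its set of convex majorants. Its concave minorants lie below $f$, so
$$\min_{h\in\mathcal H}\mathbb E\,(h-f)(K)\le\rho\operatorname{chgap}(x).\tag{2}$$

*Test points.* Fix $j\in\{0,\dots,a-1\}$ and $A\subseteq\{1,\dots,r\}$. Let $L_j$ be the line agreeing with $-k^2$ at $j$ and $j+1$. For integers $0\le k\le d$,
$$0\le L_j(k)+k^2=(k-j)(k-j-1)\le d^2.$$
Define $g^*(k)=-k^2$ and
$$h^*(k)=L_j(k)+\sum_{i\in A}\frac{M_i}B(k-p_i+B)_++\sum_{i\notin A}M_i(k-p_i+1)_+ .$$
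On $\{0,\dots,d\}$, these are a concave minorant and a convex majorant of $f$. They agree at $j$ and $j+1$. Put
$$(\tau_i,\omega_i)=\begin{cases}(p_i+B,\ 1/M_i)&\text{if }i\in A,\\(p_i-1,\ d/M_i)&\text{if }i\notin A.\end{cases}$$

Consider $h^*-g^*$ at $\tau_i$. The summands of index greater than $i$ vanish. Those of smaller index, together with $L_j-g^*$, contribute at most $d(M_0+\dots+M_{i-1})\le2M_i/d$. The summand of index $i$ equals $2M_i$ if $i\in A$, and zero otherwise. Therefore
$$\omega_i\,(h^*-g^*)(\tau_i)\le3.$$

Give $K$ a distribution proportional to the masses $1$ at $j$ and $j+1$, and $\varepsilon\omega_i$ at each $\tau_i$. By (2), some $h\in\mathcal H$ satisfies
$$(h-f)(j)+(h-f)(j+1)+\varepsilon\sum_i\omega_i\,(h-f)(\tau_i)\le3r\rho\varepsilon .$$
Since $\mathcal H$ is finite, one $h$ does so for arbitrarily small $\varepsilon>0$. We say that this $h$ *serves* $(j,A)$.

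Such an $h$ agrees with $f$ at $j$ and $j+1$, so $\varphi=h-L_j$ is a nonnegative convex sequence. No $\tau_i$ is a spike, so $f(\tau_i)\le L_j(\tau_i)$. It follows that
$$\sum_i\omega_i\,\varphi(\tau_i)\le3r\rho\le0.03\,d.\tag{3}$$

*Counting.* One $h$ cannot serve two values of $j$, since the increments $f(j+1)-f(j)=-(2j+1)$ strictly decrease and $h$ is convex. Thus the set
$$S=\{i:\varphi(p_i+B)\ge\tfrac34BM_i\}$$
depends only on $h$.

For $i\notin A$, inequality (3) gives $\varphi(p_i-1)\le0.03M_i$. Also $\varphi(p_i)\ge M_i-d^2\ge0.99M_i$, because $d\ge100$. Convexity now gives $i\in S$. On the other hand, (3) gives $|S\cap A|\le4r\rho/B\le r/6$.

So $A$ is the complement of $S$ together with at most $r/6$ further elements. The binary entropy of $1/6$ is less than $2/3$, so $h$ serves at most
$$\sum_{s\le r/6}\binom rs\le2^{2r/3}$$
pairs. All $a2^r$ pairs are served, and hence $|\mathcal H|\ge a2^{r/3}$. ∎

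**Remark 3.2.** A linear number of inequalities is needed for any finite ratio. For $f(k)=-k^2$, the hull gap vanishes whenever $K$ is supported on $\{j,j+1\}$. As above, each $j$ needs its own majorant, and at least one minorant is needed. Thus $\rho^*(n,d,t)=\infty$ for $t\le n$.

## 4 Plateaus of Univariate Polynomials

The construction above uses steep rises followed by long stretches without further growth. We now bound how many of these a polynomial can have. In this section $x,y,z$ denote real numbers.

Let $200\le\kappa\le\lambda\le p$. The interval $[p,p+\lambda]$ is a *plateau of steepness $\kappa$* for a real polynomial $q$ if there are $M>0$ and an integer $z$, with $\max\{p/3,\,p-2\lambda\}\le z\le p$, such that

- **(P1)** $|q(k)|\le M$ for all integers $k\in[p/8,\,p+\lambda]$;
- **(P2)** $|q(\lceil p\rceil)|\ge M/2$;
- **(P3)** $|q(z+1)|-|q(z)|\ge\kappa M/\lambda$.

**Proposition 4.1.** *If $q$ has degree at most $d$, then any finite collection of its plateaus with disjoint interiors has total steepness at most $C_1d$, where $C_1=3\cdot10^6$.*

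### 4.1 Main Ideas

By translating or dilating $q$, we can move the steep rise to about $\kappa$ separated positions on the plateau. From two such copies of $q$ we form a quotient of Christoffel–Darboux type. This is a polynomial of degree less than $d$ that is concentrated near the chosen position.

After scaling, these polynomials give a matrix with unit diagonal and bounded row norms. We then use the trace argument for rank (see [Alo09]). Every real square matrix satisfies
$$(\operatorname{tr}A)^2\le\operatorname{rank}(A)\sum_{i,j}A_{ij}^2,\tag{4}$$
by Cauchy–Schwarz and the fact that $|\operatorname{tr}A|$ is at most the sum of the singular values.

### 4.2 Proof of the Degree Bound

Put $D=400d$. Plateaus with $p\le4D$ lie in $[0,8D]$, so their total steepness is at most $8D$. Divide the others into two classes, and assign a commutative group of maps to each:

- *short* plateaus have $\lambda\le D$, and their group consists of the integer translations;
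- *long* plateaus have $\lambda>D$, and their group consists of the positive dilations about the origin.

We treat one class at a time. For a long plateau let $Z=[p/4,\,p+\lambda/2]$, and for a short plateau let $Z$ be the set of integers in this interval. In both cases
$$|q|\le2M\quad\text{on }Z.\tag{5}$$
This follows from (P1), together with Lemma 2.2 in the long case.

Write $v=\lambda/\kappa$, so that $1\le v\le\lambda/200$. Let $T$ be the map in the group with $Tz=z+1$. For $x\in[p,p+\lambda]$, we have $1\le Tx-x\le6$.

*Step 1: a point of slow growth.* Start at $\lceil p\rceil$ and apply $T$ a total of $\lceil6v\rceil$ times. All the points obtained lie in $Z\cap[p,p+\lambda/4]$, since $1+6\lceil6v\rceil\le43v\le\lambda/4$. By (P2) and (5), $|q|$ cannot increase by more than $M/(4v)$ at every step. The first step at which it fails to do so starts at a point $z'$ with
$$|q(z')|\ge M/2,\qquad|q(Tz')|\le|q(z')|+M/(4v).$$
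Together with (P1) and (P3), this gives
$$|q(Tz)q(z')-q(Tz')q(z)|\ \ge\ \frac Mv|q(z')|-\frac M{4v}|q(z)|\ \ge\ \frac{M^2}{4v}.\tag{6}$$

*Step 2: localized polynomials.* In $[p+\lambda/4,\,p+\lambda/3]$, choose as many integers as possible at spacing $\lceil24v\rceil$, and call them *samples*. There are at least
$$\frac{\lambda/12-1}{25v}\ge\frac\kappa{600}$$
of them. For a sample $y$, write $M_y,v_y,Z_y$ for the data of its plateau. The interval $J_y=(y-12v_y,\,y+12v_y)$ lies inside that plateau. These intervals are pairwise disjoint over the whole class.

Fix a sample $y$, with $z,z',T$ taken from its plateau. Let $T_1,T_2$ be the maps in the group with $T_1y=z$ and $T_2y=z'$. In the short case they are left shifts by integers in $[0,3D]$. In the long case they are dilations by factors in $[1/4,1]$. Every plateau in the class starts beyond $4D$, so in either case
$$T_1y',\,T_2y'\in Z_{y'}\quad\text{for every sample }y'\text{ of the class}.\tag{7}$$

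Define
$$Q_y(x)=\frac{q(Tz)\,q(T_2x)-q(Tz')\,q(T_1x)}{x-Ty}.$$
The maps commute, so the numerator vanishes at $Ty$. Thus $Q_y$ is a polynomial of degree at most $d-1$. For $y'\ne y$ we have $|y'-y|\ge24$, and hence $|y'-Ty|\ge|y'-y|/2$. Now (5), (6) and (7), with $|q(Tz)|\le M_y$, give
$$|Q_y(y)|\ge\frac{M_y^2}{24v_y},\qquad|Q_y(y')|\le\frac{12M_yM_{y'}}{|y'-y|}\quad(y'\ne y).$$

*Step 3: rank.* Index a matrix by the samples of the class, with entries
$$A_{yy'}=\frac{Q_y(y')}{Q_y(y)}\cdot\frac{M_y}{M_{y'}}\sqrt{\frac{v_{y'}}{v_y}}.$$
It is obtained from $(Q_y(y'))$ by scaling rows and columns, so its rank is at most $d$. Its diagonal entries equal one, and its other entries satisfy $|A_{yy'}|\le288\sqrt{v_yv_{y'}}/|y'-y|$.

For $y'\ne y$ and $x\in J_{y'}$, we have $|x-y|\le2|y'-y|$. Consequently,
$$\sum_{y'\ne y}\frac{6v_{y'}}{(y'-y)^2}\le\int_{\mathbb R\setminus J_y}\frac{dx}{(x-y)^2}=\frac1{6v_y}.$$
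Each row of $A$ therefore has squared norm at most $1+288^2/36=2305$. By (4), the class has at most $2305d$ samples.

Each class thus has total steepness at most $600\cdot2305d$. Adding the two classes and the initial $8D$ gives less than $C_1d$. ∎

## 5 Relaxations with Few Core Inequalities

**Theorem 5.1.** *There is an absolute constant $C_2$ with the following property. For every SMP of degree at most $d$ and every integer $N\ge0$, some family of at most $4n\cdot16^N$ valid core inequalities has gap ratio at most*
$$C_2\left(1+\frac d{N+1}\right).$$

We first deduce the bounds announced in the introduction.

**Corollary 5.2.** *The bounds (1) hold for all $t\ge4n$. In particular,*
$$\rho^*(n,d,t)=\Theta\!\left(1+\frac d{\log t}\right)\quad(t\ge2n^2),\qquad\rho^*(n,n,t)=\Theta\!\left(1+\frac n{\log(t/n)}\right)\quad(t\ge4n).$$
*For $t\ge4n^3$, the first estimate also holds when $m$ ranges over nonaffine SMPs and families must consist of core facets.*

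*Proof.* For the upper bound, apply Theorem 5.1 with $N=\lfloor\frac14\log(t/(4n))\rfloor$. Then $4n\cdot16^N\le t$ and $\log(t/n)\le6(N+1)$.

For the lower bound, let $\rho=d/(700\log(t/d))$. If $\rho<1$, use $\rho^*\ge1$. Otherwise Theorem 3.1 applies, with $r=\lfloor7\log(t/d)\rfloor\ge6\log(t/d)$. It shows that ratio $\rho$ requires at least $(d/3)(t/d)^2>t$ inequalities. This proves (1), and the two displayed estimates follow.

For nonaffine $m$, the polytope $\operatorname{conv}G$ is full-dimensional. By Carathéodory's theorem for cones, each valid inequality is a nonnegative combination of at most $n+2$ facet inequalities. Each of these is either valid on $X\times\mathbb R$ or a permuted copy of a core facet. So any family can be replaced by at most $n+2$ times as many core facets without weakening the relaxation. For $t\ge4n^3$, we have $\lfloor t/(n+2)\rfloor\ge2n^2$, and the logarithm of this number is $\Theta(\log t)$. ∎

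The proof of Theorem 5.1 uses three lemmas. The first reduces the problem to majorizing a function on one side of an interval. The second covers all such majorants by a short list. The third bounds the length of that list by means of Proposition 4.1.

### 5.1 Reduction to One Side of a Window

A *window* is an interval $[a,b]\subseteq[0,n]$ whose length $w=b-a$ belongs to $\{1,2,4,\dots\}$ and whose left end is a multiple of $w$. There are fewer than $2n$ windows. For a given window, let $L$ be the line agreeing with $f$ at $a$ and $b$, and put
$$F=f-L,\qquad\eta=\max\{|F(k)|:k=a,\dots,b\}.$$

A convex sequence $U$ on $\{0,\dots,n\}$ is *right-admissible* if it vanishes for $k\le a$, is linear on $[a,b]$, and satisfies $U(k)\ge|F(k)|$ at all integers $k\in[a+w/8,\,n]$. *Left-admissible* sequences are defined by the mirror-image conditions. Admissible sequences are nonnegative.

**Lemma 5.3.** *For every $x\in X$, there are a window, a right-admissible $U^+$ and a left-admissible $U^-$ such that*
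$$\eta+\mathbb E\,U^+(K)+\mathbb E\,U^-(K)\le2800\operatorname{chgap}(x).$$

*Proof.* Take optimal $g,h$ in Lemma 2.1. Put $H=h-g$ and $\gamma=\mathbb E\,H(K)=\operatorname{chgap}(x)$. Let $\bar k=\mathbb E\,K$ and $\sigma=\mathbb E|K-\bar k|$, and let $w$ be the largest power of two not exceeding $\max\{1,\sigma/4\}$.

Choose a window $[a,b]$ of length $w$ containing $\bar k$. One exists if $w=1$. One also exists if $w>1$, because then $n-\bar k\ge\sigma/2\ge2w$. We have
$$\mathbb E|K-a|\le\sigma+w\le9w,\qquad\text{and}\qquad\mathbb E(K-a)_+\ge\sigma/2\ge2w\ \text{ if }w>1.\tag{8}$$

We claim that
$$H(b)\,\mathbb E|K-a|\le18w\gamma,\qquad H(a)\,\mathbb E|K-b|\le18w\gamma.\tag{9}$$
By symmetry it suffices to prove the first inequality. If $H(b)\le2H(\bar k)$, it follows from (8) and Jensen's inequality $H(\bar k)\le\gamma$.

Otherwise, convexity gives $H(k)\ge H(b)(k-a)/(2w)$ for $k\ge b$. Moreover,
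$$\mathbb E\big[(K-a)\mathbf 1_{K\ge b}\big]\ge\tfrac12\mathbb E(K-a)_+\ge\tfrac14\mathbb E|K-a|.$$
The first inequality uses integrality of $K$ when $w=1$, and (8) when $w>1$. The second uses $\bar k\ge a$. Thus $\gamma\ge H(b)\,\mathbb E|K-a|/(8w)$, and (9) is proved.

There is an affine function $L^*$ between the concave $g$ and the convex $h$, and it satisfies $|f-L^*|\le H$ on $\{0,\dots,n\}$. Since $F$ equals $f-L^*$ minus its secant through $a$ and $b$,
$$|F|\le H+V,\qquad\text{where }V(k)=\frac{H(a)|k-b|+H(b)|k-a|}w.$$
By (9), $\mathbb E\,V(K)\le36\gamma$.

If $w=1$, then $\eta=0$. If $w>1$, then (8), its mirror image and (9) give $H(a),H(b)\le9\gamma$, so that $H\le V\le9\gamma$ on $[a,b]$. In both cases $\eta\le18\gamma$.

Let $L_H$ be the secant of $H$ through $a$ and $b$, and set
$$U^+(k)=(H-L_H)(k)\,\mathbf 1_{k\ge b}+\frac{2H(b)+8\eta}w(k-a)_+ .$$
Both terms are convex. For $k\ge b$, we have $U^+(k)=H(k)+V(k)+8\eta(k-a)/w$. For $a+w/8\le k\le b$, we have $U^+(k)\ge\eta$. So $U^+$ is right-admissible.

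Everywhere, $U^+(k)\le H(k)+2V(k)+8\eta|k-a|/w$. Hence
$$\mathbb E\,U^+(K)\le(1+72+72\cdot18)\gamma=1369\gamma.$$
The mirror construction gives $U^-$ with the same bound. ∎

### 5.2 Covering the Convex Majorants

Let $\psi:[\alpha,\omega]\to[0,\infty)$ be continuous, nondecreasing and piecewise linear with finitely many pieces. Let $\mathcal U(\psi)$ be the set of nondecreasing convex functions $U\ge\psi$ on $[\alpha,\omega]$.

An integer $j$, possibly negative, is a *level* if $\psi(\alpha)<2^j\le\psi(\omega)$. Let $\xi_j$ be the first point at which $\psi=2^j$. For the largest level $J$, put $\xi_{J+1}=\omega$. Define the *slope* of level $j$ by
$$s_j=\frac{2^j}{\xi_{j+1}-\xi_j}\in(0,\infty].$$
Note that $2^j\le\psi\le2^{j+1}$ on $[\xi_j,\xi_{j+1}]$. If the levels $i,\dots,k$ all have slope greater than $s>0$, summing a geometric series gives
$$\xi_{k+1}-\xi_i\le\frac{2^{k+1}}s,\qquad\psi(\xi)\ge\frac s2(\xi-\xi_i)\quad\text{for all }\xi\le\xi_{k+1}.\tag{10}$$

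Fix $\theta\ge800$. A pair $(j,s)$, with $s$ an integer power of two, is a *drop* if there is a level $i$ such that $s_i\ge\theta s$ and $j$ is the first level after $i$ with $s_j\le s$.

**Lemma 5.4.** *If $\psi$ has at most $N$ drops, there is a list of at most $4^N$ members of $\mathcal U(\psi)$ such that every $U\in\mathcal U(\psi)$ satisfies $\hat U\le32\theta\,U$ for some $\hat U$ in the list.*

*Proof.* Let $\Lambda$ and $\Sigma$ be the sets of first and second entries of drops. For $j\in\Lambda$, the point $\xi_j$ is interior to $[\alpha,\omega]$. Define the *signature* of $U\in\mathcal U(\psi)$ to be
$$\{(j,s)\in\Lambda\times\Sigma:\ U'(\xi_j)\ge s/4\},$$
where $U'$ is the right derivative. A signature is closed under increasing $j$ and decreasing $s$. There are therefore at most $\binom{|\Lambda|+|\Sigma|}{|\Lambda|}\le4^N$ signatures.

Fix a nonempty class $\mathcal C$ of functions with the same signature. Let $U_0$ be the supremum of the nondecreasing affine functions that lie below every member of $\mathcal C$. Then $U_0$ is convex and nondecreasing, and $\psi(\alpha)\le U_0\le U$ for all $U\in\mathcal C$. It suffices to prove $32\theta U_0\ge\psi$, since we can then put $32\theta U_0$ in the list.

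We claim that
$$U_0(\xi_{i+1})\ge\frac{2^i}{8\theta}\quad\text{for every level }i<J.\tag{11}$$
Choose a power of two $s$ with $s_i/(2\theta)<s\le s_i/\theta$, and let $A(\xi)=s(\xi-\xi_i)/4$. Then $A(\xi_{i+1})\ge2^i/(8\theta)$. If no level after $i$ has slope at most $s$, then $A\le\psi$ by (10), and (11) follows.

Otherwise let $j$ be the first such level, so that $(j,s)$ is a drop. By (10), $\xi_j-\xi_i\le2^j/s$ and $A\le\psi$ on $[\alpha,\xi_j]$. If $(j,s)$ belongs to the signature, convexity gives $A\le U$ everywhere for every $U\in\mathcal C$. Again (11) follows.

In the remaining case, let $s'\le s$ be the least element of $\Sigma$ for which $(j,s')$ is not in the signature. Put
$$A_1(\xi)=2^j+\frac{s'}4(\xi-\xi_j).$$
We check that $U\ge A_1/2$ for every $U\in\mathcal C$. To the left of $\xi_j$, we have $U\ge0$, and also $U\ge A_1$ because $U'(\xi_j)<s'/4$. To the right of $\xi_j$ there are two cases.

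- If $s'/2\in\Sigma$, minimality of $s'$ gives $U'(\xi_j)\ge s'/8$. Hence $U\ge A_1/2$.
- If $s'/2\notin\Sigma$, no level after $i$ has slope at most $s'/2$, since the first such level would give a drop. By (10), $\psi(\xi)\ge s'(\xi-\xi_j)/4$. Also $\psi(\xi)\ge2^j$, so $U\ge\psi\ge A_1/2$.

Finally, $A_1(\xi_{i+1})\ge2^j-s(\xi_j-\xi_i)/4\ge\frac34\,2^j$. This proves (11).

Now take any $\xi$. If $\psi(\xi)\le4\psi(\alpha)$, then $\psi(\xi)\le4U_0(\xi)$. Otherwise, put $k=\lfloor\log\psi(\xi)\rfloor$. Both $k-1$ and $k$ are levels, and $\xi\ge\xi_k$. By (11), $32\theta U_0(\xi)\ge2^{k+1}>\psi(\xi)$. ∎

### 5.3 Counting the Drops

Let $q$ be a real polynomial of degree at most $d$, and let $1\le w\le n'$ be integers. For $k=w,\dots,n'$, put
$$\Phi(k)=\max\{|q(i)|:\ i\in\mathbb Z,\ w/8\le i\le k\}.$$
Define $\psi$ on $[-1/w,-1/n']$ by linear interpolation of the values $\psi(-1/k)=\Phi(k)$.

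**Lemma 5.5.** *For $\theta\ge800$, this function $\psi$ has at most $4C_1d/\theta$ drops.*

*Proof.* Fix a level $j$ that occurs in a drop. The slopes of levels below $J$ are difference quotients of $\psi$, so they are bounded. Hence there is a largest $s$ for which $(j,s)$ is a drop. Let $i$ be a level witnessing it. The number of drops with first entry $j$ is at most the number of powers of two in $[s_j,s]$, which is at most $s/s_j$.

Set
$$p=-\frac1{\xi_j},\qquad\delta=\xi_{j+1}-\xi_j,\qquad\lambda=\delta p^2,\qquad M=2^{j+1},\qquad\kappa=\frac{\theta s}{4s_j}\ge200.$$
We show that $[p,p+\lambda]$ is a plateau of steepness $\kappa$ contained in $[-1/\xi_j,-1/\xi_{j+1}]$.

Since $\xi_{j+1}<0$, we have $\delta<1/p$ and $\lambda<p$. By (10), $\xi_j-\xi_i\le2^j/s\le\delta$, so $-1/\xi_i>p/2$. The map $\xi\mapsto-1/\xi$ is convex for $\xi<0$ and has derivative $p^2$ at $\xi_j$. Consequently,
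$$-1/\xi_{j+1}\ge p+\lambda,\qquad-1/\xi_i\ge\max\{p/2,\,p-\lambda\}.\tag{12}$$

The first inequality and $p>w$ give (P1). Since $\Phi(\lceil p\rceil-1)<2^j\le\Phi(\lceil p\rceil)$, we also have (P2).

Some interpolation piece $[-1/z,-1/(z+1)]$, with $z$ an integer, overlaps $(\xi_i,\xi_{i+1})$ and has slope at least $s_i\ge\theta s$. Here $z<p$, so $z(z+1)\le2p^2$ and
$$\Phi(z+1)-\Phi(z)\ge\frac{\theta s}{2p^2}=\frac{\kappa M}\lambda.\tag{13}$$
The increment is positive, so $|q(z+1)|=\Phi(z+1)$. Since $|q(z)|\le\Phi(z)$, we obtain (P3).

This piece cannot contain $[\xi_j,\xi_{j+1}]$, on which the mean slope of $\psi$ is at most $s_j\le s$. It therefore ends before $\xi_{j+1}$, and $\Phi(z+1)\le M$. By (13), $\kappa\le\lambda$. In particular $p>\lambda\ge200$, and (12) gives
$$z>-1/\xi_i-1\ge\max\{p/3,\,p-2\lambda\}.$$

Thus $[p,p+\lambda]$ is a plateau. The plateaus for distinct $j$ have disjoint interiors, by (12). Proposition 4.1 now bounds the number of drops by
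$$\sum_j\frac s{s_j}=\frac4\theta\sum_j\kappa\le\frac{4C_1d}\theta.\qquad∎$$

### 5.4 Proof of the Upper Bound

*Proof of Theorem 5.1.* Put $\theta=800+4C_1d/(N+1)$, so that $4C_1d/\theta<N+1$.

Fix a window $[a,b]$ of length $w$. Since $F(a)=0$, the quotient $q(k)=F(a+k)/k$ is a polynomial. Form $\psi$ as in Section 5.3, with $n'=n-a$. By Lemma 5.5 it has at most $N$ drops.

For a right-admissible $U$, define
$$\tilde U(-1/k)=\frac{U(a+k)}k\qquad\text{for real }k\in[w,n'].$$
This transformation preserves pointwise order, and it sends the affine function $\alpha k+\beta$ to the affine function $\alpha-\beta\xi$. Hence both it and its inverse preserve convexity and linear interpolation. Since $U$ is convex and $U(a)=0$, the quotient $U(a+k)/k$ is nondecreasing for $k>0$. Admissibility therefore gives $\tilde U\in\mathcal U(\psi)$.

Conversely, take a member of $\mathcal U(\psi)$ and extend it by a constant to the left of $-1/w$. Transforming back gives a convex function on $(a,n]$ that is a nonnegative multiple of $k-a$ on $(a,b]$. Extend it by zero for $k\le a$ and restrict it to the integers. The result is right-admissible, by the definition of $\Phi$.

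Lemma 5.4 thus gives a list of at most $4^N$ right-admissible sequences such that every right-admissible $U^+$ satisfies $\hat U^+\le32\theta U^+$ for some listed $\hat U^+$. The inequality extends to $k<b$, because both sequences are linear on $[a,b]$ and vanish for $k\le a$. Reflection gives a corresponding list of left-admissible sequences.

For each window and each pair $(\hat U^+,\hat U^-)$ from its two lists, put
$$W=\eta+\hat U^++\hat U^-.$$
This sequence is convex, and $W\ge|f-L|$ on $\{0,\dots,n\}$. By Lemma 2.1, $L+W$ and $L-W$ define valid core inequalities. Let $\mathcal F$ consist of all of them. Then $|\mathcal F|\le4n\cdot16^N$.

Given $x\in X$, take the window and the sequences $U^\pm$ from Lemma 5.3, and choose listed $\hat U^\pm\le32\theta U^\pm$. Then
$$\operatorname{gap}_{\mathcal F}(x)\le2\,\mathbb E\,W(K)\le64\cdot2800\,\theta\operatorname{chgap}(x).$$
Since $\theta=O(1+d/(N+1))$, the theorem follows. ∎

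## 6 Summary and Open Questions

We have determined, up to absolute constants, the worst-case gap ratio attainable with $t\ge2n^2$ core inequalities for SMPs of each degree. For unrestricted degree the answer extends down to $t=4n$. In the worst case, passing from $4n$ core inequalities to any polynomial number improves the ratio by at most a logarithmic factor.

Three questions remain. First, the two sides of (1) can differ by a logarithmic factor when $t$ is nearly linear in $n$ and $d$ is much smaller than $n$. Second, our constants are large, so the upper bound says nothing about ratios $1+\varepsilon$ with small $\varepsilon$. Third, the polynomial in Theorem 3.1 depends on the target ratio and has vertex values of very different magnitudes. It would be useful to know the trade-off for specific families, such as the elementary symmetric polynomials over boxes containing the origin in their interior.

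## References

[AGX19] W. Adams, A. Gupte and Y. Xu. Error bounds for monomial convexification in polynomial optimization. *Mathematical Programming* 175 (2019).

[Alo09] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing* 18 (2009).

[BDKMR17] N. Boland, S. S. Dey, T. Kalinowski, M. Molinaro and F. Rigterink. Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Mathematical Programming* 162 (2017).

[BE95] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[CS19] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. *Proceedings of STOC*, 2019.

[DM19] P. Dworczak and G. Martini. The simple economics of optimal persuasion. *Journal of Political Economy* 127 (2019).

[KTR22] J. Kim, M. Tawarmalani and J.-P. P. Richard. Convexification of permutation-invariant sets and an application to sparse principal component analysis. *Mathematics of Operations Research* 47 (2022).

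[LNL12] J. Luedtke, M. Namazifar and J. Linderoth. Some results on the strength of relaxations of multilinear functions. *Mathematical Programming* 136 (2012).

[Pat92] R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *Proceedings of STOC*, 1992.

[Rak07] E. A. Rakhmanov. Bounds for polynomials with a unit discrete norm. *Annals of Mathematics* 165 (2007).

[TRX13] M. Tawarmalani, J.-P. P. Richard and C. Xiong. Explicit convex and concave envelopes through polyhedral subdivisions. *Mathematical Programming* 138 (2013).

[XAG21] Y. Xu, W. Adams and A. Gupte. Polyhedral analysis of symmetric multilinear polynomials over box constraints. arXiv:2012.06394, version of April 2021.
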